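# When stepsizes can replace regularity in CQ algorithms, with an application to the Dantzig selector

Claude

*Autonomous unpublished manuscript*

**Abstract**

The varying stepsize CQ algorithm is known to converge linearly on split feasibility problems that are boundedly linearly regular. We ask whether, on a consistent problem without this property, linear convergence can be recovered by choosing the stepsizes well. We allow arbitrary positive stepsizes, selected with full knowledge of the problem, and determine the operators $A:H_1\to H_2$ for which the answer is always yes. These are the operators with $\operatorname{rank}A\le1$ or $\dim H_2\le2$. For them, every consistent irregular problem even admits stepsizes that achieve any prescribed rate. For every other operator and every prescribed rate, there is a problem on which the distance to the solution decays no faster than that rate, for all stepsizes and from every non-solution in the constraint set. For an explicit problem in $\mathbb R^3$, the best attainable error is asymptotic to $1/(n\log n)$. As an application, we show that arbitrarily slow convergence under all stepsizes also occurs, from suitable starting points, for a Dantzig selector in $\mathbb R^5$ with a non-polyhedral norm.

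## 1 Introduction

Throughout, $A:H_1\to H_2$ is a bounded linear operator between real Hilbert spaces, and $C\subseteq H_1$ and $Q\subseteq H_2$ are closed convex sets. The split feasibility problem (SFP) of Censor and Elfving [9] asks for a point of

$$S:=\{x\in C: Ax\in Q\}, \tag{1.1}$$

and we always assume that $S\neq\emptyset$. The standard method for this problem is the CQ algorithm of Byrne [7], which uses a constant stepsize. López et al. [15] proposed a dynamic stepsize, and Wang, Hu, Li and Yao [19] studied the following varying stepsize CQ algorithm (V-CQ algorithm), which contains both.

**Algorithm 1.1.** Given $x_0\in C$ and stepsizes $\beta_n>0$, set

$$x_{n+1}=P_C\big(x_n-\beta_nA^*(I-P_Q)Ax_n\big),\qquad n\ge0 .$$

We start in $C$ because one iteration leads there from any point.

Following [19], the SFP is called *boundedly linearly regular* if, for each bounded set $B\subseteq C$, there is $\gamma>0$ with $\gamma\,\mathrm d_S(x)\le \mathrm d_Q(Ax)$ for all $x\in B$. By [19, Theorem 2.3], this property implies that every constant stepsize in $(0,2/\|A\|^2)$ gives *linear convergence*: $\|x_n-x^*\|\le cq^n$ for some $x^*\in S$, $c>0$ and $q\in(0,1)$. That theorem also treats dynamic and diminishing stepsizes, and related results for more general operators appear in [8]. For the iteration of a fixed map, regularity of this kind is also necessary for suitably uniform linear convergence [16], and weaker error bounds lead to slower rates [5, 14].

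Two examples in [19] show that strong or linear convergence can be lost without regularity. Both use constant stepsizes, although Algorithm 1.1 permits any. In the planar one, $C=\mathbb R\times\{1\}$, $Q$ is the unit disc and $A=I$. From $(u,1)$ with $u\ne0$, the stepsize $\sqrt{1+u^2}/(\sqrt{1+u^2}-1)$ solves this problem in a single iteration. Long steps are also known to accelerate gradient descent [1], and to give nearly linear convergence on some degenerate problems [10]. This raises the following question.

> *Can a good choice of stepsizes always take the place of bounded linear regularity?*

Our main result, Theorem 2.3, answers this question for every operator $A$. If $\operatorname{rank}A\le1$ or $\dim H_2\le2$, then linear convergence can be attained on every consistent problem, even when $H_1$ is infinite-dimensional. This is an existence statement: the stepsizes depend on the problem. For every other $A$, no rate at all can be guaranteed. The problem that witnesses this is fixed before the stepsizes are chosen, so the lower bound applies at once to line searches, adaptive rules, random stepsizes and stepsizes optimized in hindsight. We have not found this classification, or a finite-dimensional lower bound of this type for the CQ algorithm, in the literature. Remark 2.10 discusses the closest results.

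Our second result concerns the application in [19], where a Dantzig selector is written as an SFP between a norm ball and a box. A polyhedral norm is used there in order to obtain linear convergence. We show that, for a general norm, no choice of stepsizes makes up for the loss of polyhedrality, even with the identity as design matrix.

Section 2 contains the classification and two examples. Section 3 treats the Dantzig selector, and Section 4 lists some open questions. The proposition behind the positive half of the classification is proved in the Appendix.

## 2 Attainable convergence rates of CQ algorithms

We write $P_\Omega$ and $\mathrm d_\Omega$ for the metric projection onto, and the distance to, a closed convex set $\Omega$, and $\overline{\mathbb B}$ for the closed unit ball. For $x\in C$ and $\beta\geq0$, put

$$r(x):=(I-P_Q)Ax,\qquad T_\beta x:=P_C(x-\beta A^*r(x)).$$

The map $(\beta,x)\mapsto T_\beta x$ is continuous, and $T_0x=x$. We begin with some standard facts on projections (see [2]).

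**Proposition 2.1.** *Let $\Omega$ be a nonempty closed convex subset of a Hilbert space $H$. Let $u,g\in H$ and $u_\beta:=P_\Omega(u-\beta g)$ for $\beta\ge0$.*

(i) *$P_\Omega$ is nonexpansive. A point $p\in\Omega$ equals $P_\Omega u$ if and only if $\langle u-p,z-p\rangle\le0$ for all $z\in\Omega$.*

(ii) *For all $z\in\Omega$,*
$$\|u_\beta-z\|^2+\|u_\beta-u\|^2+2\beta\langle g,u_\beta-z\rangle\le\|u-z\|^2 .$$

(iii) *If the set $F$ of minimizers of $\langle g,\cdot\rangle$ over $\Omega$ is nonempty, then $u_\beta\to P_Fu$ in norm as $\beta\to\infty$.*

*Proof.* Assertion (i) is classical, and (ii) is the inequality in (i) for the point $u-\beta g$, expanded. For (iii), take $z=P_Fu$ in (ii). This gives $\|u_\beta-u\|\le\|u-z\|$ and $\langle g,u_\beta-z\rangle\to0$. Every weak cluster point of $u_\beta$ as $\beta\to\infty$ therefore lies in $F$, so $\liminf\|u_\beta-u\|\ge\|u-z\|$. Now (ii) yields $u_\beta\to z$. □

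**Definition 2.2.** The SFP (1.1) *admits every rate* if, for each $x_0\in C$ and each sequence $\{\varepsilon_n\}\subseteq(0,\infty)$, there are stepsizes for which Algorithm 1.1 converges in norm to some $x^*\in S$ and

$$\|x_n-x^*\|\le\varepsilon_n\quad\text{for all } n\ge3 .$$

**Theorem 2.3.** *Let $A:H_1\to H_2$ be a bounded linear operator.*

(a) *Suppose that $\operatorname{rank}A\le1$ or $\dim H_2\le2$. Then every consistent SFP with operator $A$ is boundedly linearly regular or admits every rate. In either case, for each $x_0\in C$ there are stepsizes for which Algorithm 1.1 converges linearly to a solution.*

(b) *Suppose that $\operatorname{rank}A\ge2$ and $\dim H_2\ge3$, and let $\{\varepsilon_n\}\subseteq(0,\infty)$ tend to $0$. Then there are a two-dimensional compact convex set $C$ and a three-dimensional second-order cone $Q$, with $S=\{0\}$, that have the following property. For each $x_0\in C\setminus\{0\}$ there is $N$ such that, for all stepsizes,*

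$$\|x_n\|\ge\varepsilon_n\quad\text{for all } n\ge N .$$

The proof rests on two propositions. The first says that three iterations can bring us arbitrarily close to $S$ without a large excursion. Its proof is given in the Appendix.

**Proposition 2.4.** *Suppose that $\operatorname{rank}A\le1$, or that $\dim H_2=2$ and $0\notin\operatorname{int}(AC-Q)$. Let $x\in C$ and $\delta>0$. Then there are three positive stepsizes whose iterates $x^1,x^2,x^3$, starting from $x$, satisfy*

$$\mathrm d_S(x^3)\le\delta\quad\text{and}\quad\|x^i-P_Sx\|\le \mathrm d_S(x)+\delta\quad(i=1,2,3).$$

The second proposition provides a barrier that no step can cross. Suppose that $\operatorname{rank}A\ge2$ and $\dim H_2\ge3$, and choose a two-dimensional subspace $X\subseteq H_1$ on which $A$ is injective. The singular value decomposition of $A|_X$ gives orthonormal coordinates $(t,s)$ on $X$, and orthonormal coordinates $(\xi,\eta,\zeta)$ on a three-dimensional subspace of $H_2$ containing $AX$, such that

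$$A(t,s)=(\sigma_1t,\sigma_2s,0),\qquad\sigma_1,\sigma_2>0 .$$

Let $\psi:[0,1]\to\mathbb R$ be continuous and convex, with $0<\psi(t)\le t$ for $t>0$. Then $\psi(0)=0$, and both $\psi(t)$ and $\psi(t)/t$ are nondecreasing. In the two subspaces, define

$$
\begin{aligned}
C&:=\{(t,s):0\le t\le1,\ \psi(t)\le s\le t\},\\
Q&:=\{(\xi,\eta,\zeta):\xi\ge0,\ \zeta\ge0,\ \eta^2\le2\xi\zeta\}.
\end{aligned}\tag{2.1}
$$

If $A(t,s)\in Q$, then $s=0$. Hence $S=\{0\}$. Write $C(\theta):=\{(t,s)\in C:t\ge\theta\}$, and let $\psi'_-$ be the left derivative of $\psi$.

**Proposition 2.5.** *There is $c\in(0,\frac12)$, depending only on $\sigma_2/\sigma_1$, such that the following holds for the sets (2.1). If*

$$0<\tau\le\theta\le1\quad\text{and}\quad\psi'_-(\tau)\le c\,\frac{\psi(\theta)}{\theta},$$

*then $T_\beta x\in C(\tau)$ for all $x\in C(\theta)$ and all $\beta>0$.*

*Proof.* We first compute the direction of the step at $x=(t,s)\in C\setminus\{0\}$. Since $t,s>0$, there is a unique $m\in(0,\sqrt2)$ with

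$$\frac{m}{1-m^2/2}=\frac{\sigma_2s}{\sigma_1t}.$$

For a suitable $\alpha>0$ we then have

$$Ax=\alpha\Big(1,m,\frac{m^2}2\Big)+\frac{\alpha m^2}2\Big(-\frac{m^2}2,m,-1\Big).$$

The first summand lies in $Q$ and is orthogonal to the second. The second has nonpositive inner product with every point of $Q$, because $m^2\xi/2+\zeta\ge m\sqrt{2\xi\zeta}\ge m\eta$ on $Q$. Hence the second summand is $r(x)$. It follows that

$$-P_XA^*r(x)\ \text{ is a positive multiple of }\ (\kappa(x),-1),\qquad \kappa(x):=\frac{\sigma_1m}{2\sigma_2}=\frac{s}{2t}\Big(1-\frac{m^2}2\Big). \tag{2.2}$$

Since $s\le t$, the number $m$ stays below a constant smaller than $\sqrt2$ that depends only on $\sigma_2/\sigma_1$. Thus, for some $c\in(0,\frac12)$,

$$c\,\frac st\le\kappa(x)\le\frac{s}{2t}. \tag{2.3}$$

Now let $x\in C(\theta)$ and $\kappa:=\kappa(x)$. Then $\kappa\ge c\psi(t)/t\ge c\psi(\theta)/\theta\ge\psi_-'(\tau)$. As $C\subseteq X$, we have

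$$x':=T_\beta x=P_C\big(x+\lambda(\kappa,-1)\big)$$

for some $\lambda>0$. Write $x'=(t',s')$ and suppose that $t'<\tau$. The vector

$$\nu:=(t-t'+\lambda\kappa,\ s-s'-\lambda)$$

satisfies $\langle\nu,z-x'\rangle\le0$ for all $z\in C$, and its first coordinate is positive.

If $s'>\psi(t')$, then $x'+(\epsilon,0)\in C$ for small $\epsilon>0$, which is a contradiction. If $s'=\psi(t')$, take $z=(\tau,\psi(\tau))$. Then $z-x'$ is a positive multiple of $(1,p)$, where $0\le p\le\psi'_-(\tau)\le\kappa$. Also $s\ge\psi(t)\ge s'$. Therefore

$$\langle\nu,(1,p)\rangle=(t-t')+p(s-s')+\lambda(\kappa-p)>0,$$

again a contradiction. So $t'\ge\tau$. □

By (2.2), the step taken before projecting increases $t$. Any decrease of $t$ comes from sliding along the graph of $\psi$, and the sliding stops where the slope falls to $\kappa$, however long the step is.

*Proof of Theorem 2.3.* (a) Suppose first that $\dim H_2=2$ and $0\in\operatorname{int}(AC-Q)$. We use Robinson's argument [18]. There are $\rho>0$ and finitely many points $c_i\in C$, $q_i\in Q$ such that the convex hull of the points $Ac_i-q_i$ contains $\rho\overline{\mathbb B}$. Let $x\in C$ with $r:=r(x)\neq0$. Choose $z\in\operatorname{conv}\{c_i\}$ and $q\in Q$ with $Az-q=-\rho r/\|r\|$, and put $\theta:=\|r\|/(\|r\|+\rho)$. Then

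$$A\big((1-\theta)x+\theta z\big)=(1-\theta)P_QAx+\theta q\in Q .$$

Hence

$$\mathrm d_S(x)\le\theta\|x-z\|\le\rho^{-1}\big(\|x\|+\max_i\|c_i\|\big)\,\mathrm d_Q(Ax).$$

The SFP is thus boundedly linearly regular, and [19, Theorem 2.3] gives linear convergence.

In all remaining cases Proposition 2.4 applies, and we show that the SFP admits every rate. Given $\{\varepsilon_n\}$, choose positive numbers $\delta_k$ ($k\ge1$) with

$$\delta_{k+1}\le\delta_k/2,\qquad 6\delta_k\le\min\{\varepsilon_{3k},\varepsilon_{3k+1},\varepsilon_{3k+2}\}.$$

For $k=0,1,\dots$, obtain $x_{3k+1},x_{3k+2},x_{3k+3}$ from Proposition 2.4 with $x=x_{3k}$ and $\delta=\delta_{k+1}$. Put $z_k:=P_Sx_{3k}$. For $k\ge1$ we have

$$\|x_{3k+i}-z_k\|\le2\delta_k\qquad(i=0,1,2,3).$$

Since $P_S$ is nonexpansive, $\|z_{k+1}-z_k\|\le2\delta_k$. Hence $z_k$ converges to some $x^*\in S$, with $\|z_k-x^*\|\le4\delta_k$. So $\|x_{3k+i}-x^*\|\le6\delta_k\le\varepsilon_{3k+i}$ for $k\ge1$ and $i=0,1,2$. The choice $\varepsilon_n=2^{-n}$ gives linear convergence.

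(b) Choose $1=\tau_0>\tau_1>\cdots$ tending to $0$, with $\tau_{2n}\ge\varepsilon_n$ for all large $n$. With $c$ from Proposition 2.5, set

$$p_0:=1,\qquad p_{k+1}:=c\,p_k(\tau_k-\tau_{k+1}).$$

Let $\psi$ be the continuous function with $\psi(0)=0$ and slope $p_k$ on $[\tau_{k+1},\tau_k]$. The numbers $p_k$ are positive and decreasing, so $\psi$ is convex and $0<\psi(t)\le t$ for $t>0$. Moreover,

$$\psi'_-(\tau_{k+1})=p_{k+1}\le c\,\psi(\tau_k)\le c\,\psi(\tau_k)/\tau_k .$$

Take $C$ and $Q$ as in (2.1). By Proposition 2.5, every $T_\beta$ maps $C(\tau_k)$ into $C(\tau_{k+1})$. Each $x_0\in C\setminus\{0\}$ lies in some $C(\tau_k)$. For all stepsizes and all $n\ge k$, we then have $\|x_n\|\ge\tau_{k+n}\ge\tau_{2n}$, which proves (b). □

**Remark 2.6.** The lower bound extends to methods with memory of the form

$$x_{n+1}=P_C\Big(u-\sum_i\beta_iA^*r(z_i)\Big),$$

where the sum is finite, $\beta_i\ge0$, and $u,z_i\in\operatorname{conv}\{x_0,\dots,x_n\}$ are chosen freely at each iteration. Indeed, $C(\theta)$ is convex. A nonnegative combination of vectors $(\kappa_i,-1)$ with $\kappa_i\ge\psi'_-(\tau)$ has the form $\lambda(\kappa,-1)$ with $\lambda\ge0$ and $\kappa\ge\psi'_-(\tau)$. The proof of Proposition 2.5 uses nothing more. In particular, averaging and extragradient steps do not help.

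The case $A=I$ concerns alternating projections with arbitrary extrapolation.

**Corollary 2.7.** *Consider the iteration $x_{n+1}=P_C(x_n+\beta_n(P_Qx_n-x_n))$ for intersecting closed convex sets $C,Q\subseteq\mathbb R^d$. Positive stepsizes giving linear convergence to a point of $C\cap Q$ exist for all such $C,Q$ and all $x_0\in C$ if and only if $d\le2$.*

The first example below shows that part (a) covers problems on which a standard stepsize does not even give norm convergence. The second shows that the obstruction in part (b) arises for familiar sets, and that Proposition 2.5 can be sharp.

**Example 2.8.** Hundal [12] (see also [3]) constructed a closed convex cone $K$ and a hyperplane $e^\perp$ in $\ell^2$, with $\|e\|=1$, for which alternating projections fail to converge in norm. That iteration is Algorithm 1.1 with $C=K$, $A=\langle e,\cdot\rangle$, $Q=\{0\}$ and $\beta_n\equiv1$. By [19, Theorem 2.3], this SFP is not boundedly linearly regular. By Theorem 2.3(a), it admits every rate.

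**Example 2.9.** Let $A=I$ on $\mathbb R^3$, let $X=\mathbb R^2\times\{0\}$, and take the sets (2.1) with $\psi(t)=te^{-1/t}$. The lower boundary of $C$ then comes from a planar section of the exponential cone. We claim that, for each $x_0\in C\setminus\{0\}$,

$$\liminf_{n\to\infty}\ (n\log n)\|x_n\|\ge1\quad\text{for all stepsizes,}$$

and that $(n\log n)\|x_n\|\to1$ for suitable stepsizes.

Write $x_n=(t_n,s_n)$ and note that $\psi'(t)=(1+1/t)e^{-1/t}$. Let $\omega_0:=1/t_0$, and let $\omega_{n+1}>\omega_n$ solve

$$(1+\omega_{n+1})e^{-\omega_{n+1}}=c\,e^{-\omega_n}.$$

Proposition 2.5 gives $t_n\ge1/\omega_n$. Taking logarithms and summing, we get $\omega_n\le\omega_0+n\log((1+\omega_n)/c)$. Hence $\omega_n\le(1+o(1))\,n\log n$, which proves the lower bound.

For the converse, note that $0<\kappa(x)\le\frac12<\psi'(1)$. By (2.2) and Proposition 2.1(iii), $T_\beta x$ tends as $\beta\to\infty$ to the point $(\tau,\psi(\tau))$ with $\psi'(\tau)=\kappa(x)$. So we can choose each $\beta_n$ large enough that

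$$s_{n+1}\le\sqrt2\,\psi(t_{n+1}),\qquad\psi'(t_{n+1})\le\sqrt2\,\kappa(x_n).$$

By (2.3), $\psi'(t_{n+1})\le e^{-1/t_n}$ for $n\ge1$, that is,

$$1/t_{n+1}-1/t_n\ge\log(1+1/t_{n+1}).$$

These increments are at least $\log2$, and hence at least $\log n-O(1)$. Thus $1/t_n\ge n\log n-O(n)$. Since $s_n=o(t_n)$, the claim follows.

**Remark 2.10.** Three kinds of earlier results are close to Theorem 2.3(b).

- Flat epigraphs are a known source of slow convergence for alternating projections; see [4] and the references there. In the planar examples of [4], the other set is a line, so Corollary 2.7 shows that suitable stepsizes remove the slowness. We borrow the flat boundary from these examples. The tilt (2.2) is what makes it resist long steps.
- Arbitrarily slow convergence is classical for ill-posed linear equations [11], but there it requires an operator of infinite rank.
- Recent lower bounds for gradient descent with long steps [13, 17] concern function values and predetermined schedules, with the hard instance chosen after the schedule. Theorem 2.3(b) concerns the distance to the solution, and one instance serves for all stepsizes. It does not assert slow decay of the residual $\mathrm d_Q(Ax_n)$.

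## 3 Dantzig selector with a general norm

### 3.1 Description of the problem

Let $|\!|\!|\cdot|\!|\!|$ be a norm on $\mathbb R^d$, and consider the Dantzig selector

$$\min\ |\!|\!|x|\!|\!|\quad\text{s.t.}\quad\|D^\top(Dx-b)\|_\infty\le\epsilon. \tag{3.1}$$

As in [19], we associate with it the SFP with

$$C=\{x:|\!|\!|x|\!|\!|\le\delta\},\qquad A=D^\top D,\qquad Q=\{y:\|y-D^\top b\|_\infty\le\epsilon\}. \tag{3.2}$$

When $\delta$ is the optimal value of (3.1), the two problems have the same solutions. If the norm is polyhedral, then (3.2) is boundedly linearly regular by [19, Proposition 2.5(i)]. Theorem 2.3(b) does not decide what happens for other norms, because it relies on a curved set $Q$, and here $Q$ is a box.

### 3.2 Slow convergence for all stepsizes

**Theorem 3.1.** *Let $\{\varepsilon_n\}\subseteq(0,\infty)$ tend to $0$, and let $d=5$, $D=I$ and $\epsilon=1$. There are a norm and a vector $b$ such that (3.1) has optimal value $1$ and a unique solution $x^*$, and such that the following holds for (3.2) with $\delta=1$. There are a nondegenerate segment $E\subseteq C$ and an integer $N$ for which*

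$$\|x_n-x^*\|\ge\varepsilon_n$$

*for all $x_0\in E$, all stepsizes and all $n\ge N$.*

We confine the iterates to an infinite path of edges of $C$. Three facets of the box take turns in supplying the tilt that the cone supplied in (2.2).

*Proof.* **Construction.** We first place the solution at the origin. Write points of $\mathbb R^5$ as $(t,y,s)$ with $t,y\in\mathbb R$ and $s\in\mathbb R^3$. Coordinates and standard basis vectors $e_j$ of $\mathbb R^3$ are indexed modulo $3$.

Choose $\frac12\ge t_2>t_3>\cdots$ tending to $0$, with $t_{n+3}\ge\varepsilon_n$ for all large $n$. Put $y_1:=1$ and, for $j\ge2$,

$$d_j:=t_j-t_{j+1},\qquad y_j:=2^{-j-8}d_j\,y_{j-1},$$

$$w_j:=y_j\big(1,\ 2^{-j}e_j+2^{-j-1}e_{j+1}-2^je_{j-1}\big)\in\mathbb R^4,\qquad v_j:=(t_j,w_j).$$

Then $\|w_j\|\le2^{j+1}y_j$, and $V:=\{0,v_2,v_3,\dots\}$ is a compact subset of $\overline{\mathbb B}$. With $p:=(0,4,0)$, define

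$$W:=(2p-V)\cup(p+\overline{\mathbb B}),\qquad C:=\operatorname{conv}(V\cup W),\qquad Q:=[-1,1]\times[-2,0]^4 .$$

The set $C$ is compact, is symmetric about $p$, and has nonempty interior. Since $y>0$ on $C\setminus\{0\}$, we have $C\cap Q=\{0\}$, and $0$ is a boundary point of $C$. After translation by $-p$, the set $C$ becomes the unit ball of a norm, and we obtain (3.2) with $b=(0,-5,-1,-1,-1)$, $\delta=1$ and $x^*=-p$.

Let $E_k:=[v_k,v_{k+1}]$. We shall prove that

$$T_\beta E_k\subseteq E_2\cup\dots\cup E_{k+1}\quad\text{for all }k\ge2,\ \beta>0. \tag{3.3}$$

For $x_0\in E_2$, this gives $\|x_n\|\ge t_{n+3}$, which proves the theorem.

**The direction of the step.** Fix $x=(t,y,s)\in E_k$. Then $r(x)=yg$, where $g:=(0,1,\mu)$ and $\mu_i:=\max\{s_i,0\}/y$. Inspecting the two ends of $E_k$ gives

$$0\le\mu_k\le2^{-k},\qquad\mu_{k+1}=2^{-k-1},\qquad0\le\mu_{k+2}\le2^{-k-2}. \tag{3.4}$$

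**Linear functionals close to $g$.** Let $g'=(-\tau,h)\in\mathbb R\times\mathbb R^4$ be any vector with

$$\|g'-g\|\le2^{-k-6}. \tag{3.5}$$

Put $\ell_j:=\langle h,w_j\rangle$, so that $\langle g',v_j\rangle=\ell_j-\tau t_j$. We have

$$\ell_j/y_j=1+\big(2^{-j}\mu_j+2^{-j-1}\mu_{j+1}\big)-2^j\mu_{j-1}+\vartheta_j,\qquad|\vartheta_j|\le2^{j-k-5}.$$

The bracket lies in $[0,\frac18]$. If $j\le k$, then $j-1$ is congruent to some $i\in\{k,k+1,k+2\}$ with $i\ge j+2$, so $2^j\mu_{j-1}\le\frac14$. Using (3.4) for the remaining indices, we obtain

$$
\begin{aligned}
&\tfrac12y_j\le\ell_j\le2y_j\quad(j\le k), &&\quad|\ell_{k+1}|\le2y_{k+1},\\
&-2y_{k+2}\le\ell_{k+2}\le-\tfrac12y_{k+2}, &&\quad\ell_j\ge-2^jy_j>\ell_{k+2}\quad(j>k+2).
\end{aligned}\tag{3.6}
$$

Let $\pi_j:=(\ell_j-\ell_{j+1})/d_j$. By (3.6),

$$\pi_j\ge y_j/4\quad(j\le k),\qquad|\pi_j|\le4y_j/d_j=2^{-j-6}y_{j-1}\quad(j\le k+1).$$

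Consequently,

$$\pi_2>\pi_3>\dots>\pi_{k+1},\qquad0<\pi_k\le2^{-k-6}. \tag{3.7}$$

Let $M(g')$ be the set of minimizers of $\langle g',\cdot\rangle$ over $C$. Points of $W$ have $y\ge3$, $\|s\|\le1$ and norm at most $9$, so this functional is positive on $W$. As $0\in V$, the set $M(g')$ is the convex hull of the minimizers in $V$. There are two cases.

1. Suppose that $\tau<0$. Then $\langle g',v_j\rangle>0$ for $j\le k$. So every point of $M(g')$ has first coordinate at most $t_{k+1}$.
2. Suppose that $\tau\ge0$. By (3.6), the value at $v_{k+2}$ is smaller than the value at $0$ and at each $v_j$ with $j>k+2$. Also $\langle g',v_j-v_{j+1}\rangle=d_j(\pi_j-\tau)$. By (3.7), the minimum over $v_2,\dots,v_{k+2}$ is attained at one vertex or at two consecutive vertices. So $M(g')\subseteq E_j$ for some $j\le k+1$. If $\tau=\pi_k$, then $M(g')=E_k$.

**Proof of (3.3).** Let $\lambda:=\beta y$ and $z:=T_\beta x=P_C(x-\lambda g)$. First take $h=(1,\mu)$, and let $\tau$ be the corresponding number $\pi_k$. By (3.7), the vector $g'=(-\tau,h)$ satisfies (3.5). By case 2, $x\in M(g')$, so $x=P_C(x-\lambda g')$. Since $P_C$ is nonexpansive,

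$$\|z-x\|\le\lambda2^{-k-6}.$$

Thus $g'':=g+(z-x)/\lambda$ also satisfies (3.5), and $z\in M(g'')$ by Proposition 2.1(i). The parameter $\tau$ of $g''$ is $(t-t')/\lambda$, where $t'$ is the first coordinate of $z$. If it were negative, case 1 would give $t'\le t_{k+1}\le t$, a contradiction. So case 2 applies to $g''$, and (3.3) follows. □

## 4 Conclusion

Stepsizes can replace bounded linear regularity on all consistent problems with operator $A$ exactly when $\operatorname{rank}A\le1$ or $\dim H_2\le2$. For every other operator, a single problem can force the distance to the solution to decay arbitrarily slowly under all stepsizes. From suitable starting points, the same happens for a norm ball and a box in $\mathbb R^5$.

We do not know whether linear convergence is always attainable in finite dimensions when $Q$ is a single point, when $C$ is polyhedral, or when both sets are semialgebraic. It would also be useful to turn Theorem 2.3(a) into an implementable stepsize rule.

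## A Appendix: Proof of Proposition 2.4

The idea is to use long steps to pass to a face of $C$ containing $S$, in the spirit of facial reduction [6]. The first two iterations find a point at which one long step both reaches this face, approximately, and moves along it in the required direction.

*Proof of Proposition 2.4.* Algorithm 1.1 commutes with translations, so we may assume that $0\in S$.

**Step 1: a normal form.** We claim that there are $a,b\in H_1$ and a nonempty closed interval $J$ with the following properties, where

$$\Delta(u):=\langle a,u\rangle-P_J\langle a,u\rangle,\qquad F:=\{u\in C:\langle b,u\rangle=0\}.$$

First,

$$\langle b,\cdot\rangle\ge0\ \text{ on }C,\qquad S=\{u\in F:\Delta(u)=0\}. \tag{A.1}$$

Second, there are continuous functions $\lambda,\mu$ on $C$ such that

$$A^*r(u)=\lambda(u)a+\mu(u)b,\qquad\operatorname{sign}\lambda(u)=\operatorname{sign}\Delta(u),\qquad\mu(u)\ge\langle b,u\rangle. \tag{A.2}$$

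If $\operatorname{rank}A\le1$, write $Au=\langle a,u\rangle h$. Take $b=0$, $J=\{\alpha:\alpha h\in Q\}$, $\lambda(u)=\langle r(u),h\rangle$ and $\mu=0$. Then $\Delta(u)=0$ if and only if $r(u)=0$. Since $Au-\Delta(u)h\in Q$, Proposition 2.1(i) gives $\Delta(u)\lambda(u)\ge\|r(u)\|^2$. This proves the claim in this case.

Otherwise $\dim H_2=2$, and the convex set $AC-Q$ has a supporting line at $0$. In suitable orthonormal coordinates,

$$AC\subseteq\{y_2\ge0\},\qquad Q\subseteq\{y_2\le0\}.$$

Write $Au=(\langle a,u\rangle,\langle b,u\rangle)$ and $r(u)=(\lambda(u),\mu(u))$, and let $J:=\{\alpha:(\alpha,0)\in Q\}$. Only the assertion about signs needs proof. Put $y:=Au$ and $q:=P_Qy$. If $y_1\in J$, then $q=(y_1,0)$ and $\lambda(u)=0$. Suppose that $y_1>\alpha:=\max J$ and $\lambda(u)\le0$. Then $q_1\ge y_1>\alpha$, so $q_2<0$ and $\mu(u)>0$. Hence

$$\langle y-q,(\alpha,0)-q\rangle=\lambda(u)(\alpha-q_1)-\mu(u)q_2>0,$$

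contrary to Proposition 2.1(i). The case $y_1<\min J$ is symmetric.

**Step 2: reaching the set where $\Delta=0$.** Let $\Omega$ be $C$ or $F$, and let $u\in H_1$. Let $g=\lambda_0a+\mu_0b$ with $\lambda_0\ne0$ and $\mu_0\ge0$, and put $u_\beta:=P_\Omega(u-\beta g)$. Suppose that $\lambda_0\Delta(u_0)>0$. We claim that the closure of $\{u_\beta:\beta>0\}$ contains a point $\bar u$ with

$$\Delta(\bar u)=0,\qquad\|\bar u-z\|\le\|u-z\|\quad\text{for all }z\in S. \tag{A.3}$$

Let $\beta^*\in(0,\infty]$ be the first zero of $\beta\mapsto\Delta(u_\beta)$, with $\beta^*=\infty$ if there is none. For $\beta<\beta^*$ and $z\in S$, (A.1) gives

$$\langle g,u_\beta-z\rangle\ge\lambda_0\Delta(u_\beta)>0. \tag{A.4}$$

So $\|u_\beta-z\|\le\|u-z\|$ by Proposition 2.1(ii). If $\beta^*$ is finite, take $\bar u=u_{\beta^*}$.

Suppose that $\beta^*=\infty$. By Proposition 2.1(ii), $\limsup_{\beta\to\infty}\langle g,u_\beta-v\rangle\le0$ for every $v\in\Omega$. Together with (A.4), this shows that $\Delta(u_\beta)\to0$ and that each $z\in S$ minimizes $\langle g,\cdot\rangle$ over $\Omega$. By Proposition 2.1(iii), $u_\beta$ converges in norm, and its limit satisfies (A.3).

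**Step 3: the first iteration.** For $u\in C$, let $R(u)$ be the closure of $\{T_\beta u:\beta>0\}$. It contains $u$. Let $\mathcal T$ be the closure of the set of triples $(x^1,x^2,x^3)$ generated from $x$ by three positive stepsizes. Each $T_\beta$ is continuous. Passing to the limit in the first, second and third stepsize in turn, we see that

$$x^1\in R(x),\quad x^2\in R(x^1),\quad x^3\in R(x^2)\quad\Longrightarrow\quad(x^1,x^2,x^3)\in\mathcal T. \tag{A.5}$$

Let $B$ be the closed ball with centre $P_Sx$ and radius $\mathrm d_S(x)$. It suffices to find a triple in $\mathcal T\cap B^3$ whose last entry lies in $S$.

There is $x'\in R(x)\cap B$ with $\Delta(x')=0$. If $\Delta(x)=0$, take $x'=x$. Otherwise apply Step 2 with $\Omega=C$, $u=x$ and $g=A^*r(x)$, as (A.2) permits. If $x'\in F$, then $x'\in S$, and the triple $(x',x',x')$ will do. Assume from now on that $x'\notin F$.

**Step 4: the second iteration.** By (A.2), $A^*r(x')$ is a positive multiple of $b$. Hence the points

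$$w_\theta:=P_C(x'-\theta b),\qquad\theta\ge0,$$

belong to $R(x')$. By (A.1) and Proposition 2.1, they lie in $B$ and tend to $P_Fx'$ as $\theta\to\infty$. The continuous functions

$$\varphi(\theta):=\Delta(w_\theta),\qquad\chi(\theta):=\Delta(P_Fw_\theta)$$

therefore satisfy $\varphi(0)=0$ and $\lim_{\theta\to\infty}\varphi(\theta)=\chi(0)$.

We claim that $\varphi$ has a zero $\bar\theta\in[0,\infty)$ with one of the following properties:

(I) $\chi(\bar\theta)=0$.

(II) There are $\theta_k\to\bar\theta$ with $\varphi(\theta_k)\chi(\bar\theta)>0$ for all $k$.

If $\chi(0)=0$, take $\bar\theta=0$. Otherwise, changing the signs of both functions if necessary, assume that $\chi(0)>0$. Then $\theta^+:=\inf\{\theta:\varphi(\theta)>0\}$ is finite, $\varphi(\theta^+)=0$, and $\varphi\le0$ on $[0,\theta^+]$. Let $\theta^-\ge0$ be the least number such that $\varphi$ vanishes on $[\theta^-,\theta^+]$.

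- If $\chi$ has a zero in this interval, then (I) holds there.
- If $\chi$ is positive on the interval, then (II) holds at $\theta^+$.
- If $\chi$ is negative on the interval, then $\theta^->0$. So $\theta^-$ is a limit of points where $\varphi<0$, and (II) holds at $\theta^-$.

This proves the claim. Put $w:=w_{\bar\theta}$, so that $\Delta(w)=0$. If $w\in F$, then $w\in S$, and the triple $(x',w,w)$ will do. Assume that $w\notin F$, so that $\lambda(w)=0$ and $\mu(w)>0$.

**Step 5: the third iteration.** In case (I), $P_Fw\in S\cap B$. Also $P_Fw\in R(w)$ by Proposition 2.1(iii). So $(x',w,P_Fw)$ is the required triple.

In case (II), let $\sigma:=\operatorname{sign}\Delta(P_Fw)$ and $w^k:=w_{\theta_k}$. By (A.2),

$$\sigma\lambda(w^k)>0,\qquad\lambda(w^k)\to0,\qquad\mu(w^k)\to\mu(w)>0 .$$

Fix $\gamma>0$ and use the stepsize $\beta_k:=\gamma/|\lambda(w^k)|$ at $w^k$. Then $\beta_k\mu(w^k)\to\infty$. By Proposition 2.1(i) and (iii),

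$$T_{\beta_k}w^k=P_C\big(w^k-\gamma\sigma a-\beta_k\mu(w^k)\,b\big)\longrightarrow P_F(w-\gamma\sigma a).$$

Since $\mathcal T$ is closed, (A.5) gives

$$\big(x',\,w,\,P_F(w-\gamma\sigma a)\big)\in\mathcal T\quad\text{for all }\gamma>0 .$$

Finally, apply Step 2 with $\Omega=F$, $u=w$ and $g=\sigma a$. The closure of $\{P_F(w-\gamma\sigma a):\gamma>0\}$ contains a point $\bar u\in F\cap B$ with $\Delta(\bar u)=0$. Thus $\bar u\in S$ and $(x',w,\bar u)\in\mathcal T\cap B^3$, as required. □
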